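# A Short Convergence Proof for Accelerated Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Tupitsa, Dvurechensky, Gasnikov and Guminov for accelerated alternating minimization. It covers any number of blocks, both step-size rules, and both the convex and the strongly convex rate. The proof rests on one observation. As a function of the comparison point, the increment of the usual potential is concave, and the momentum step makes it stationary at the extrapolation point. Its sign therefore has to be checked only at that point, where the check reduces to the step-size equation. We also derive the two-block rate under the proximal Polyak–Łojasiewicz condition, and show by an example that a misprint in the momentum step must be corrected.

**Keywords.** Convex optimization, alternating minimization, acceleration, potential function.

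**Mathematics Subject Classification.** 90C25.

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^m} f(x),\tag{1.1}$$

where $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$, in the Euclidean norm. We assume that a minimizer $x_*$ exists. The coordinates are split into $n$ blocks, and $f$ can be minimized exactly over any one block.

For two blocks, Beck [3] proved an $O(1/k)$ rate for plain alternating minimization, and Both [4] proved a linear rate under quasi-strong convexity. Accelerated variants with rate $O(1/k^2)$ appear in [7, 8]. The method of [8] builds on the line-search method of Nesterov, Gasnikov, Guminov and Dvurechensky [12]. Tupitsa, Dvurechensky, Gasnikov and Guminov extended it to $\mu>0$. Their main result [14, Theorem 5.2] is

$$f(x^k)-f(x_*)\le nLR^2\min\left\{\frac4{k^2},\Big(1-\sqrt{\tfrac{\mu}{nL}}\Big)^{k-1}\right\},\qquad R=\|x^0-x_*\|.\tag{1.2}$$

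The proofs of (1.2) that we know of [13, 14] follow [12]. They accumulate quadratic lower models of $f$ into an estimating sequence $\psi_k$. They bound $\min\psi_k$ from below by induction, solving a quadratic problem and substituting its solution back, and then bound $\psi_k(x_*)$ from above.

For related gradient methods there is a shorter route through potential functions [2, 6, 15], also in the presence of a line search [9, 11]. There one fixes the comparison point $x_*$, adds several inequalities with suitable weights, and expands the squared distances to $x_*$ to see that the terms involving $x_*$ cancel.

Our main purpose is to prove (1.2) with neither calculation. We keep the standard potential but let the comparison point vary. Concavity shows that the worst comparison point is the one where the gradient was evaluated. No estimating sequence is built, no auxiliary problem is solved, and $x_*$ appears only in the final substitution. The vector algebra that remains is the expansion of one square.

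The device is a relative of the three-point lemma [5], which is used to analyze acceleration in [1]. That lemma is applied to a proximal subproblem at its solution, whereas we work with the whole increment of the potential at the extrapolation point. We have not seen this argument elsewhere. The potential, the descent inequalities and the scalar recursion for the weights are standard.

Section 2 briefly treats the other result of [14], on two blocks. Section 3 contains the complete proof of (1.2) and depends on no other section. Section 4 concerns a misprint in the statement of the algorithm in [14].

## 2 Simple alternating minimization and the proximal Polyak–Łojasiewicz condition

Let $F(x)=f(x_1,x_2)+h_1(x_1)+h_2(x_2)$ have minimum $F^*$ on $Q_1\times Q_2$, where the sets $Q_i$ and the functions $h_i:Q_i\to\mathbb R$ are convex. In this section the norms on the blocks are arbitrary. Assume that

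$$f(u,x_2)\le f(x)+\langle\nabla_1f(x),u-x_1\rangle+\tfrac{L_1}2\|u-x_1\|^2,$$

and likewise in the second block with constant $L_2$. The method obtains $x^{k+1/2}$ from $x^k$ by minimizing $F$ over the first block, and then $x^{k+1}$ by minimizing over the second.

For $0<\mu_i\le L_i$ put

$$m_i(x,u)=\langle\nabla_if(x),u-x_i\rangle+\tfrac{\mu_i}2\|u-x_i\|^2+h_i(u)-h_i(x_i).$$

The proximal Polyak–Łojasiewicz condition [10], in the block form of [14], is

$$\inf_{u\in Q_i}m_i(x,u)\le F^*-F(x)\quad\text{for }(i,x)=(1,x^k)\text{ and }(2,x^{k+1/2}).\tag{2.1}$$

Strong convexity of $f$ with block constants $\mu_1,\mu_2$ implies (2.1) for $k\ge1$. Indeed, for a minimizer $z$ it gives $F^*-F(x)\ge m_1(x,z_1)+m_2(x,z_2)$. The term for the block just minimized is nonnegative by first-order optimality.

**Theorem 2.1** ([14, Theorem 4.1]). *Condition (2.1) implies*

$$F(x^{k+1})-F^*\le\Big(1-\frac{\mu_1}{L_1}\Big)\Big(1-\frac{\mu_2}{L_2}\Big)\big(F(x^k)-F^*\big).$$

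*Proof.* Let $\theta=\mu_1/L_1$, so that $L_1\theta^2=\mu_1\theta$. For every $u\in Q_1$, smoothness and the convexity of $h_1$ give

$$F(x^{k+1/2})\le F\big(x_1^k+\theta(u-x_1^k),x_2^k\big)\le F(x^k)+\theta\,m_1(x^k,u).$$

Taking the infimum over $u$ yields $F(x^{k+1/2})-F^*\le(1-\theta)(F(x^k)-F^*)$. The second half-step is symmetric. ∎

The rescaling by $\theta$ is taken from Both [4, Theorem 4.1]. We have only applied it under (2.1). It needs no proximal mappings and works for all convex $Q_i$.

## 3 Accelerated Alternating Minimization

### 3.1 Algorithm and notation

We return to (1.1). Write $\nabla_if$ for the part of the gradient in block $i$, and $S_i(y)$ for the set of points that agree with $y$ outside that block.

> **Algorithm 1 (AAM).** Start from $v^0=x^0$, $A_0=0$, $\tau_0=1$. For $k=0,1,\dots$:
>
> 1. Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$.
> 2. Choose $i_k$ maximizing $\|\nabla_if(y^k)\|$, and let $x^{k+1}$ minimize $f$ on $S_{i_k}(y^k)$. Abbreviate
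> $$g=\nabla f(y^k),\qquad d=v^k-y^k,\qquad \delta=f(y^k)-f(x^{k+1}).$$
> 3. Put $A_{k+1}=A_k+a$ and $\tau_{k+1}=\tau_k+\mu a$, where $a=a_{k+1}>0$ solves
> $$nL\,a^2=A_{k+1}\tau_{k+1}\qquad\text{if $L$ is known},\tag{3.1a}$$
> $$a^2\|g\|^2-\mu\tau_ka\|d\|^2=2A_{k+1}\tau_{k+1}\delta\qquad\text{otherwise}.\tag{3.1b}$$
> 4. Define $v^{k+1}$ by
> $$\tau_{k+1}(v^{k+1}-y^k)=\tau_kd-ag.\tag{3.2}$$

Equations (3.1) are the two rules of [14] with denominators cleared. The point (3.2) is the minimizer of $\psi_{k+1}$, which is the point $v^{k+1}$ used in the proof in [14] and in the listings in [12, 13]. The listing in the arXiv text of [14] prints $v^{k+1}=v^k-ag$ instead. The two formulas agree when $\mu=0$. Section 4 shows that for $\mu>0$ the printed one makes (1.2) false.

Steps 1 and 2 give

$$f(y^k)\le f(x^k),\qquad\langle g,d\rangle\ge0,\qquad\|g\|^2\le2nL\,\delta.\tag{3.3}$$

The first two inequalities hold because $y^k$ minimizes $f$ on a segment containing $x^k$ and $v^k$. For the third, a gradient step with step size $1/L$ in block $i_k$ already decreases $f$ by at least $\|\nabla_{i_k}f(y^k)\|^2/(2L)\ge\|g\|^2/(2nL)$.

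**Step 3 is well defined.** By (3.3) the values $f(x^k)$ never increase. Once $x^{k+1}$ is a minimizer there is nothing left to prove, and we end the run. Otherwise $n\ge2$, $g\ne0$ and $\delta>0$. Each rule then has the form $c_2a^2=c_1a+c_0$ with $c_1>0$ and $c_0\ge0$, so it has exactly one positive root provided $c_2>0$.

In (3.1a), $c_2=nL-\mu>0$ because $\mu\le L$. In (3.1b), $c_2=\|g\|^2-2\mu\delta>0$, because for $\mu>0$ strong convexity gives $\delta<f(y^k)-f(x_*)\le\|g\|^2/(2\mu)$.

### 3.2 Convergence

For $x\in\mathbb R^m$ define

$$\Phi_k(x)=A_k\big(f(x^k)-f(x)\big)+\frac{\tau_k}2\|x-v^k\|^2.$$

**Lemma 3.1.** *Under either rule, $\Phi_{k+1}(x)\le\Phi_k(x)$ for all $x$.*

*Proof.* The difference $D=\Phi_{k+1}-\Phi_k$ equals $-a\big(f-\frac\mu2\|\cdot\|^2\big)$ plus an affine function, so it is concave. By (3.2),

$$\nabla D(y^k)=-ag-\tau_{k+1}(v^{k+1}-y^k)+\tau_kd=0.$$

Hence $D$ is largest at $y^k$. Using first $f(y^k)\le f(x^k)$ and then $\langle g,d\rangle\ge0$, we get

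$$
\begin{aligned}
D(y^k)&\le\frac{\|\tau_kd-ag\|^2}{2\tau_{k+1}}-\frac{\tau_k}2\|d\|^2-A_{k+1}\delta\\
&\le\frac{a^2\|g\|^2-\mu\tau_ka\|d\|^2}{2\tau_{k+1}}-A_{k+1}\delta.
\end{aligned}
$$

Rule (3.1b) says that the last expression is zero. Under rule (3.1a) it is nonpositive, since $a^2\|g\|^2\le2nLa^2\delta=2A_{k+1}\tau_{k+1}\delta$. ∎

**Theorem 3.2.** *Under either rule and for every $k\ge1$, Algorithm 1 satisfies*

$$f(x^k)-f(x_*)\le\frac{nLR^2}2\min\left\{\frac4{(k+1)^2},\Big(1-\sqrt{\tfrac\mu{nL}}\Big)^{k-1}\right\}.$$

*In particular, (1.2) holds.*

*Proof.* We may assume that $x^k$ is not a minimizer. By Lemma 3.1,

$$A_k\big(f(x^k)-f(x_*)\big)\le\Phi_k(x_*)\le\Phi_0(x_*)=R^2/2.\tag{3.4}$$

It remains to bound $A_k$. Both rules give $nLa_j^2\ge A_j\tau_j=A_j(1+\mu A_j)$ for $1\le j\le k$. For (3.1b) this follows from $2A_j\tau_j\delta\le a_j^2\|g\|^2\le2nLa_j^2\delta$. With $t_j=\sqrt{nLA_j}$ and $q=\mu/(nL)$, it reads

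$$t_j^2-t_{j-1}^2\ge\sqrt{t_j^2+qt_j^4}\ge\max\big\{t_j,\sqrt q\,t_j^2\big\}.$$

The first term of the maximum gives $t_1\ge1$ and $t_j-t_{j-1}\ge t_j/(t_j+t_{j-1})\ge\frac12$, so $t_k\ge(k+1)/2$. The second gives $t_{j-1}^2\le(1-\sqrt q)\,t_j^2$, so $t_k^{-2}\le(1-\sqrt q)^{k-1}$. Substitute $A_k=t_k^2/(nL)$ in (3.4). ∎

The slightly better constants can also be extracted from the earlier proofs; compare [8, 12].

## 4 Example: the momentum step

This section plays no part in the proof above. It shows that reading the momentum step as (3.2) does not avoid a stronger true statement.

**Proposition 4.1.** *If (3.2) is replaced by $v^{k+1}=v^k-ag$, then (1.2) fails for rule (3.1b), even with $m=n=2$.*

*Proof.* Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-\frac12$ otherwise. Take

$$f(x)=\frac\mu2\|x\|^2+\rho(x_1-x_2),\qquad\mu=10^{-6},\qquad L=2+\mu,\qquad x^0=(T,1),$$

with $T$ large. Then $x_*=0$ and $f(x_*)=0$. Put $w^k=v^k-x^k$ and $r_k=\|w^k\|$. For $w\ne0$, let $\alpha(w)$ be the angle between $w$ and the nearest coordinate axis. We show that $w^k$ stays close to an axis, so that the line search gains little.

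*The first iteration.* Here $d=0$, $g=(\mu T+1,\mu-1)$ and $x^1=(\frac1{1+\mu},1)$. Thus $\delta=\frac\mu2T^2+T+\text{const}$, and $\|g\|^2-2\mu\delta$ is a positive constant independent of $T$. So $a_1=2\delta/(\|g\|^2-2\mu\delta)$ has order $T^2$, and the coordinates of $w^1$ have orders $T^3$ and $T^2$. We can therefore fix $T$ so that

$$\alpha(w^1)+\frac{32}{\mu r_1}\le\frac\pi{12}.\tag{4.1}$$

Since $f(x^1)\le f(1,1)=\mu$, all $x^k,y^k$ with $k\ge1$ lie in the convex set $K=\{f\le\mu\}$. Its diameter is less than $3$. On $K$ we have $\|\nabla f\|^2\le2L\mu<1$ and $|x_1-x_2|<1$. Hence, near $K$,

$$f(x)=\tfrac12\langle Hx,x\rangle,\qquad H=\begin{pmatrix}1+\mu&-1\\-1&1+\mu\end{pmatrix}.$$

*Later iterations.* Suppose that $k\ge1$, $x^k\ne0$, $r_k\ge16/\mu$ and $\alpha(w^k)\le\pi/12$. We claim that

$$f(x^{k+1})\ge(1-80\mu)f(x^k),\qquad r_{k+1}\ge2r_k,\qquad\alpha(w^{k+1})\le\alpha(w^k)+\frac{16}{\mu r_k}.\tag{4.2}$$

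The vector $p=\nabla f(x^k)$ is parallel to an axis, because $x^k$ results from a block minimization. Therefore

$$f(x^k)=\tfrac12\langle H^{-1}p,p\rangle=\frac{1+\mu}{2\mu(2+\mu)}\|p\|^2\ge\frac{\|p\|^2}{4\mu}.$$

Write $y^k=x^k+se$ with $e=w^k/r_k$. Since $r_k>3$, we have $y^k\ne v^k$. So either $s=0$ and $g=p$, or

$$0=\langle g,e\rangle=\langle p,e\rangle+s\langle He,e\rangle.$$

As $\langle He,e\rangle\ge1-\sin2\alpha(e)\ge\frac12$, in both cases $s\le2\|p\|$ and $\|g\|\le\|p\|+Ls\le6\|p\|$.

By convexity, the line search decreases $f$ by at most $s\|p\|\le2\|p\|^2$. Since $H_{ii}\ge1$, the block step decreases it by at most $\|g\|^2/2\le18\|p\|^2$. The total is at most $80\mu f(x^k)$, which proves the first claim. In particular $x^{k+1}\ne0$, so $g\ne0$ and $a$ is well defined.

The same two cases give $\alpha(g)\le\alpha(w^k)$, because rotation by a right angle preserves $\alpha$. From (3.1b), together with $\|g\|\le1\le\tau_k$ and $\|d\|\ge r_k-3$, we get

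$$a\|g\|\ge\mu\|d\|^2\ge\mu r_k^2/4\ge4r_k.$$

Now $w^{k+1}=-ag+(v^k-x^{k+1})$, and the last term has norm at most $r_k+3\le2r_k$. Hence $r_{k+1}\ge2r_k$, and the angle between $w^{k+1}$ and $-g$ is at most $\arcsin\frac8{\mu r_k}\le\frac{16}{\mu r_k}$. This proves (4.2).

*Conclusion.* By (4.1) the hypotheses of the claim hold for $k=1$. They persist by induction, since the increments of $\alpha$ sum to at most $32/(\mu r_1)$. Thus $f(x^k)\ge(1-8\cdot10^{-5})^{k-1}f(x^1)$ for all $k\ge1$, with $f(x^1)>0$. Since $\sqrt{\mu/(2L)}>4\cdot10^{-4}$, this contradicts (1.2) for large $k$. ∎

## Bibliography

[1] K. Ahn and S. Sra, Understanding Nesterov's acceleration via proximal point method, arXiv:2005.08304.

[2] N. Bansal and A. Gupta, Potential-function proofs for first-order methods, arXiv:1712.04581.

[3] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, *SIAM J. Optim.* **25** (2015), 185–209.

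[4] J. W. Both, On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces, arXiv:1911.00404.

[5] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.* **3** (1993), 538–543.

[6] A. d'Aspremont, D. Scieur and A. Taylor, Acceleration methods, arXiv:2101.09545.

[7] J. Diakonikolas and L. Orecchia, Alternating randomized block coordinate descent, arXiv:1805.09185.

[8] S. Guminov, P. Dvurechensky, N. Tupitsa and A. Gasnikov, On a combination of alternating minimization and Nesterov's momentum, *Proc. ICML*, PMLR **139** (2021), 3886–3898.

[9] O. Hinder, A. Sidford and N. S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, arXiv:1906.11985.

[10] H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, *Proc. ECML PKDD* (2016), 795–811.

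[11] S. Karimi and S. Vavasis, A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent, arXiv:1712.09498.

[12] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, arXiv:1809.05895.

[13] N. Tupitsa, Accelerated alternating minimization and adaptability to strong convexity (in Russian), arXiv:2006.09097.

[14] N. Tupitsa, P. Dvurechensky, A. Gasnikov and S. Guminov, Alternating minimization methods for strongly convex optimization, arXiv:1911.08987.

[15] A. C. Wilson, B. Recht and M. I. Jordan, A Lyapunov analysis of momentum methods in optimization, arXiv:1611.02635.
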